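\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Lip}{\operatorname{Lip}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}{Proposition.}[section]
\newtheorem{Cor}{Corollary.}[section]
\newtheorem{Def}{Definition.}[section]
\theorembodyfont{\rm}
\newtheorem{Rem}{Remark.}[section]
\newtheorem{Ex}{Example.}[section]

\begin{document}

\begin{center}
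 {\bfseries\Large Sharp smoothness thresholds for recovering\\ convex bodies from generalized conic functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the recovery of a planar convex body from its generalized conic function with respect to a known positive continuous density.
If the density has a Lipschitz gradient, then some two different convex bodies have the same conic function.
Every weaker modulus of continuity of the gradient admits a density for which all convex bodies are determined.
For product measures the threshold lies one derivative lower.
For positive densities of H\"older smoothness $s\in(0,2)$ on a square, we bound the area of the symmetric difference of convex bodies by a power of the $L^1$-distance of their weighted coordinate X-rays, and we show that the supremum of the attainable exponents is $\min\{1/(1+s),\,1-s/2\}$.
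\end{abstract}

\section{Introduction}

Let $\mu$ be a measure on $\RR^2$ with a positive continuous density $h$, and let $K$ be a convex body (a compact convex set with interior points).
The generalized conic function $F_{K,\mu}$ assigns to a point the $\mu$-integral of its taxicab distance from the points of $K$.
For the Lebesgue measure it is due to Vincze and Nagy \cite{VinNag}.
Barczy, Nagy, Nosz\'aly and Vincze \cite{BarNagNosVin} extended it to general measures, with the tomography of non-homogeneous bodies in mind, and computed its minimizer by a stochastic algorithm.
Working with absolutely continuous product measures, they showed that $F_{K,\mu}$ carries the same information as the two weighted coordinate X-rays of $K$, see \cite[Theorem 2.3]{BarNagNosVin}.
They also gave a continuity theorem for the map $K\mapsto F_{K,\mu}$, see \cite[Theorem 2.4]{BarNagNosVin}.
We ask how far these two results can be improved: can $F_{K,\mu}$ determine $K$ itself, and how stable can the inverse map be?

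For a constant density this belongs to Hammer's X-ray problem.
Two X-rays do not determine all convex bodies, while four suitably chosen ones do, see Gardner and McMullen \cite{GarMcM} and Gardner \cite[Chapter 1]{Gar}.
Vincze and Nagy \cite[Theorem 5]{VinNag2} characterized the convex bodies which are determined by their conic functions through a semi-continuity property, and \cite{VinNag3} surveys the later developments.
Stability estimates for Hammer's problem can be found in Longinetti \cite{Lon} and Dulio et al.\ \cite{DulLonPerVen}.
The usual pairs with equal X-rays come from symmetries of the Lebesgue measure, which a general density does not have.
As far as we know, there was no example of a density for which $K\mapsto F_{K,\mu}$ is injective, and no proof that smooth densities cannot provide one.

In Section \ref{Section_nonunique} we prove that this map is never injective if $h$ has a Lipschitz gradient on some open set.
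The same holds if $h$ is a product $f_1(x)f_2(y)$ of Lipschitz functions, see Theorem \ref{Thm_nonunique}.
The two bodies are curvilinear triangles obtained from a fixed point argument.

In Section \ref{Section_unique} we show that both assumptions are sharp.
Let $\omega$ be any concave modulus of continuity with $\omega(t)/t\to\infty$ as $t\downarrow0$.
We construct a density, uniformly as close to $1$ as we wish, whose gradient has modulus of continuity $O(\omega)$ and for which a single weighted X-ray determines every convex body among all convex bodies.
We also construct a product measure, whose factors have densities with modulus $\omega$, for which $K\mapsto F_{K,\mu}$ is injective, see Theorem \ref{Thm_unique}.

In Section \ref{Section_stability} we find the exact order of stability below the first threshold.
We consider convex bodies in the unit square and bound the area of their symmetric difference by a power of the $L^1$-distance of their weighted coordinate X-rays.
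For a positive density of H\"older smoothness $s\in(0,2)$ the exponent cannot exceed
 \begin{equation}\label{theta_s}
  \theta_s:=\min\left\{\frac{1}{1+s},\,1-\frac s2\right\},
 \end{equation}
see Theorem \ref{Thm_upper}.
After an arbitrarily small random perturbation of any such density, almost surely every smaller exponent is valid, see Theorem \ref{Thm_lower}.
Thus the best exponent decreases as the medium gets smoother, changes its form at $s=1$, and tends to zero at the threshold $s=2$.

This dependence on the density contrasts with the Busemann--Petty problem, whose answer is the same for all even positive continuous densities, see Zvavitch \cite{Zva}.
Two of our tools are borrowed.
Lemma \ref{Lem_W} uses a lacunary series in the manner of Weierstrass.
The combination of a net with a small ball estimate in Lemma \ref{Lem_trapezoid} comes from the theory of prevalent embeddings, see Hunt and Kaloshin \cite{HunKal}.
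Random constructions were also used by Elekes, Keleti and M\'ath\'e \cite{EleKelMat} to identify the members of finite-dimensional families of sets from a few measurements.

\section{Convex bodies with the same generalized conic function}\label{Section_nonunique}

We write $A$ for the area, $\triangle$ for the symmetric difference, $D_1,D_2$ for the partial derivatives, and $t^+:=\max\{t,0\}$.
By a density we mean a positive continuous function $h$, defined on a set containing the bodies under consideration, and $\mu$ is the corresponding measure.
A function $f$ on an interval or on a square is of class $C^{1,1}$ if it is differentiable and
 \[
  \|f\|_{1,1}:=\sup|f|+\sup\|\grad f\|+\Lip(\grad f)<\infty .
 \]
Relations involving second derivatives of such functions are meant almost everywhere.

\begin{Def}{\bf (cf.\ Barczy et al.\ \cite[Definition 2.2]{BarNagNosVin})}
For a compact set $K$, the generalized conic function is
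 \[
  F_{K,\mu}(x,y):=\int_K\big(|x-\alpha|+|y-\beta|\big)h(\alpha,\beta)\,\dd\alpha\,\dd\beta,\qquad (x,y)\in\RR^2,
 \]
and the weighted coordinate X-rays are
 \[
  Y_K(x):=\int_{\{y\,:\,(x,y)\in K\}}h(x,y)\,\dd y,\qquad
  X_K(y):=\int_{\{x\,:\,(x,y)\in K\}}h(x,y)\,\dd x .
 \]
For two compact sets we put
 \[
  \Delta_h(K,L):=\int_\RR|Y_K-Y_L|+\int_\RR|X_K-X_L| .
 \]
\end{Def}

By Fubini's theorem,
 \[
  F_{K,\mu}(x,y)=\int_\RR|x-\alpha|Y_K(\alpha)\,\dd\alpha+\int_\RR|y-\beta|X_K(\beta)\,\dd\beta,
 \]
so $D_1D_1F_{K,\mu}=2Y_K$ and $D_2D_2F_{K,\mu}=2X_K$ almost everywhere.
Hence, as in \cite[Theorem 2.3]{BarNagNosVin},
 \begin{equation}\label{equivalence}
  F_{K,\mu}=F_{L,\mu}\qquad\text{if and only if}\qquad\Delta_h(K,L)=0 .
 \end{equation}

\begin{Ex}\label{Ex_triangles}
Let $h=1$, let $K_0$ be the triangle with vertices $(-1,0)$, $(0,0)$, $(1,2)$, and let $L_0$ be its mirror image in the second axis.
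Both have the X-rays $(1-|x|)^+$, $x\in\RR$, and $1-y/2$, $y\in[0,2]$.
Further, $A(K_0\triangle L_0)=4/3$.
\end{Ex}

We will bend the slanted sides of these triangles.
The short ones are twice as steep as the long ones, and this gives control of the curvatures.
To treat general densities and product densities together, we consider a density $h$ on $B:=[-3,3]^2$, functions $\Phi,\Psi$ of class $C^{1,1}$ on $B$, and positive continuous functions $e_1,e_2$ on $[-3,3]$ subject to the conditions
 \begin{align*}
  &\mathbf{(C.1)}\qquad h(x,y)=e_2(y)D_1\Phi(x,y)=e_1(x)D_2\Psi(x,y),\quad\Phi(0,y)=\Psi(x,0)=0,\\
  &\mathbf{(C.2)}\qquad \|\Phi(x,y)-x\|_{1,1}\leq\delta^2,\qquad\|\Psi(x,y)-y\|_{1,1}\leq\delta^2 .
 \end{align*}

\begin{Pro}\label{Pro_pair}
There is an absolute constant $\delta>0$ such that, under Conditions (C.1) and (C.2), there exist convex bodies $K,L\subset B$ with $\Delta_h(K,L)=0$ and $A(K\triangle L)\geq1$.
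\end{Pro}

\noindent{\bf Proof.}
All constants in the $O$-terms are absolute, and $\delta$ is taken sufficiently small.
The inverse of a strictly monotone function $f$ is denoted by $\hat f$.
We use two facts about functions on a subinterval of $[-3,3]$.

(a) If $|f|\leq3$ and $\|f\|_{1,1}=O(1)$, then $\|\Psi(\cdot,f)-f\|_{1,1}=O(\delta^2)$, by (C.2) and the chain rule.
Conversely, let $|g|\leq5/2$ and $\|g\|_{1,1}=O(1)$.
Since $D_2\Psi\geq1/2$ and $\Psi(x,\pm3)=\pm3+O(\delta^2)$, the equation $\Psi(x,f(x))=g(x)$ has a unique solution $f$.
The formula
 \[
  f'=\frac{g'-D_1\Psi(\cdot,f)}{D_2\Psi(\cdot,f)}
 \]
gives first $f'=O(1)$ and then $\Lip(f')=O(1)$.
Hence $\|f-g\|_{1,1}=O(\delta^2)$.
The same holds for $\Phi$, with the variables interchanged.

(b) If $f$ is of class $C^{1,1}$, $f''=O(\delta)$, and $f'=\lambda+O(\delta)$ with $\lambda\in\{\pm1,\pm2\}$, then $\hat f$ is of class $C^{1,1}$, $\hat f'=1/\lambda+O(\delta)$, and
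 \[
  \hat f''(f(x))=-\frac{f''(x)}{f'(x)^3}=-\frac{f''(x)}{\lambda^3}+O(\delta^2).
 \]

{\sl Step 1: the long sides.}
Define $a<0<b$ by $\Phi(a,0)=-1$ and $\Phi(b,0)=1$.
Then $a=-1+O(\delta^2)$ and $b=1+O(\delta^2)$.
Let $v$ be the $C^{1,1}$ function on $[a,b]$ with
 \[
  v(a)=2,\qquad v(b)=0,\qquad v''=-2\delta\ \text{ on }(a,0),\qquad v''=-4\delta\ \text{ on }(0,b).
 \]
Then $v'=-1+O(\delta)$.
Put $y_0:=v(0)$, and let $\kappa(y):=4$ for $y<y_0$ and $\kappa(y):=2$ for $y\geq y_0$.
By (b),
 \begin{equation}\label{v_hat}
  \hat v''=-\delta\kappa+O(\delta^2)\qquad\text{on }[0,2].
 \end{equation}
Let $\cW$ be the set of $C^{1,1}$ functions $w$ on $[0,2]$ such that
 \[
  w(0)=a,\qquad w(2)=b,\qquad|w''-\delta\kappa|\leq\delta .
 \]
It is non-empty and convex.
By the Arzel\`a--Ascoli theorem applied to the derivatives, it is compact in the supremum norm.
For $w\in\cW$ we have $w'=1+O(\delta)$, so $u:=\hat w$ maps $[a,b]$ onto $[0,2]$, and
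 \begin{equation}\label{u_second}
  u'=1+O(\delta),\qquad|u''(x)+\delta\kappa(u(x))|\leq\delta+O(\delta^2).
 \end{equation}
In particular, $u$ is concave and $|u''-v''|\leq3\delta+O(\delta^2)$.
There is a unique $z\in(a,b)$ with $u(z)=v(z)$, and $z=O(\delta)$.

{\sl Step 2: the short sides and a fixed point.}
Using (a), define $r$ and $l$ on $[a,b]$ by
 \begin{equation}\label{def_rl}
  \Psi(x,r(x))=-\Psi(x,l(x))=\Psi(x,u(x))-\Psi(x,v(x)).
 \end{equation}
Then $r(z)=l(z)=0$, $r(b)=l(a)=2$, and
 \begin{equation}\label{rl_close}
  \|r-(u-v)\|_{1,1}+\|l-(v-u)\|_{1,1}=O(\delta^2).
 \end{equation}
Thus $r'=2+O(\delta)$ and $l'=-2+O(\delta)$.
The inverses are defined on $[0,2]$, and (b) yields
 \begin{equation}\label{rl_hat}
  |\hat r''|\leq\tfrac38\delta+O(\delta^2),\qquad|\hat l''|\leq\tfrac38\delta+O(\delta^2).
 \end{equation}
Define the function $\cT w$ on $[0,2]$ by
 \begin{equation}\label{def_T}
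  \Phi(\cT w(y),y)=\Phi(\hat r(y),y)+\Phi(\hat l(y),y)-\Phi(\hat v(y),y)-(2-y)\Phi(z,0).
 \end{equation}
The right-hand side is $y-1+O(\delta)$ and its norm $\|\cdot\|_{1,1}$ is $O(1)$, so (a) applies.
Its value is $-\Phi(b,0)=\Phi(a,0)$ at $y=0$ and $\Phi(b,2)$ at $y=2$.
Hence $\cT w(0)=a$ and $\cT w(2)=b$.
By (a), $(\cT w)''=\hat r''+\hat l''-\hat v''+O(\delta^2)$, so \eqref{v_hat} and \eqref{rl_hat} give
 \[
  |(\cT w)''-\delta\kappa|\leq\tfrac34\delta+O(\delta^2)\leq\delta .
 \]
Therefore $\cT$ maps $\cW$ into itself.
Every function inverted above has derivative bounded away from zero, so $u$, $z$, $r$, $l$, $\hat r$, $\hat l$ and $\cT w$ depend continuously on $w$ in the supremum norm.
By Schauder's theorem, a continuous self-map of a non-empty compact convex subset of a Banach space has a fixed point.
From now on let $\cT w=w$.

{\sl Step 3: the X-rays.}
Since $u,v\geq0$, \eqref{def_rl} implies $r\leq u$ and $l\leq v$.
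Put
 \begin{align*}
  K&:=\{a\leq x\leq b,\ r^+(x)\leq y\leq u(x)\}=\{0\leq y\leq2,\ w(y)\leq x\leq\hat r(y)\},\\
  L&:=\{a\leq x\leq b,\ l^+(x)\leq y\leq v(x)\}=\{0\leq y\leq2,\ \hat l(y)\leq x\leq\hat v(y)\}.
 \end{align*}
All the sections appearing here are non-empty.
By (C.1) and \eqref{def_rl},
 \[
  Y_K(x)=e_1(x)\min\{\Psi(x,u(x)),\Psi(x,v(x))\}=Y_L(x),\qquad x\in[a,b],
 \]
so $\mu(K)=\mu(L)$.
By (C.1) and \eqref{def_T},
 \[
  X_K(y)-X_L(y)=e_2(y)(2-y)\Phi(z,0),\qquad y\in[0,2].
 \]
The integral of the left-hand side is $\mu(K)-\mu(L)=0$, which forces $\Phi(z,0)=0$.
Consequently $\Delta_h(K,L)=0$ and $z=0$.

{\sl Step 4: convexity.}
As $z=0$, we have $u(0)=y_0$.
Thus $\kappa(u(x))$ equals $4$ for $x<0$ and $2$ for $x>0$.
By \eqref{u_second} and \eqref{rl_close},
 \[
  r''\geq-3\delta+4\delta+O(\delta^2)>0\ \text{ on }(0,b),\qquad
  l''\geq-2\delta+3\delta+O(\delta^2)>0\ \text{ on }(a,0).
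 \]
The function $r^+$ vanishes on $[a,0]$ and is increasing and convex on $[0,b]$, so it is convex.
Similarly, $l^+$ is convex.
Since $u$ and $v$ are concave, $K$ and $L$ are convex.
Finally, the endpoints of their horizontal sections are within $O(\delta)$ of those of the triangles in Example \ref{Ex_triangles}.
Hence both sets have positive area and $A(K\triangle L)=4/3+O(\delta)\geq1$.
\proofend

\begin{Cor}\label{Cor_scaled}
There is an absolute constant $c_0>0$ with the following property.
Let $p\in\RR^2$, $\rho>0$, and let $h$ be a density of class $C^{1,1}$ on $p+\rho B$ with
 \[
  \rho\sup\|\grad h\|+\rho^2\Lip(\grad h)\leq c_0h(p).
 \]
Then there are convex bodies $K,L\subset p+\rho B$ with $\Delta_h(K,L)=0$ and $A(K\triangle L)\geq\rho^2$.
\end{Cor}

\noindent{\bf Proof.}
The density $h_\rho(q):=h(p+\rho q)/h(p)$, $q\in B$, satisfies $\|h_\rho-1\|_{1,1}=O(c_0)$.
Put
 \[
  \Phi(x,y):=\int_0^xh_\rho(t,y)\,\dd t,\qquad\Psi(x,y):=\int_0^yh_\rho(x,t)\,\dd t,\qquad e_1:=e_2:=1 .
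 \]
Then (C.1) holds for $h_\rho$, and the norms in (C.2) are $O(c_0)$.
For small $c_0$ Proposition \ref{Pro_pair} applies, and we take the images of its two bodies under $q\mapsto p+\rho q$.
\proofend

\begin{Thm}\label{Thm_nonunique}
Let $h$ be a density and $U$ an open square with sides parallel to the axes.
Suppose that on $U$ either
 \begin{enumerate}
  \item[{\rm(i)}] $h$ has a Lipschitz continuous gradient, or
  \item[{\rm(ii)}] $h(x,y)=f_1(x)f_2(y)$ with positive Lipschitz continuous functions $f_1$ and $f_2$.
 \end{enumerate}
Then there are convex bodies $K\ne L$ in $U$ such that $F_{K,\mu}=F_{L,\mu}$.
\end{Thm}

\noindent{\bf Proof.}
Let $p=(p_1,p_2)\in U$ and let $\rho>0$ be small.
In case (i) we use Corollary \ref{Cor_scaled} and \eqref{equivalence}.
In case (ii) put
 \[
  e_i(t):=\frac{f_i(p_i+\rho t)}{f_i(p_i)},\qquad\Phi(x,y):=\int_0^xe_1(t)\,\dd t,\qquad\Psi(x,y):=\int_0^ye_2(t)\,\dd t .
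 \]
Then (C.1) holds for $h_\rho(x,y)=e_1(x)e_2(y)$, and the norms in (C.2) tend to $0$ with $\rho$.
We conclude as in the proof of Corollary \ref{Cor_scaled}.
\proofend

\section{Generalized conic functions which determine convex bodies}\label{Section_unique}

A modulus of continuity is a continuous, non-decreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.
In this section we assume that
 \[
  \mathbf{(C.3)}\qquad\qquad\lim_{t\downarrow0}\frac{\omega(t)}{t}=\infty .
 \]
If (C.3) fails, then $\omega(t)=O(t)$, and we are in the situation of Theorem \ref{Thm_nonunique}.

We call a function $G$ of one variable \emph{tame} at $x$ if $G(x+t)=G(x)+ct+O(t^2)$ as $t\to0$, for some $c\in\RR$.
Tameness is preserved by sums, by quotients with non-zero denominator, and by substitution into a smooth function.
A convex or concave function is tame almost everywhere, since its monotone right derivative is differentiable almost everywhere.

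\begin{Lem}\label{Lem_W}
Suppose that Condition (C.3) holds, and let $\gamma\in(0,1)$.
There is a continuously differentiable $W:\RR\to\RR$ with
 \[
  |W|\leq\gamma,\qquad|W'|\leq\gamma,\qquad|W'(y)-W'(y')|\leq\gamma\,\omega(|y-y'|),\quad y,y'\in\RR,
 \]
which has the following property.
If $n\in\NN$ and $a_i,c_i,y_i$, $i=1,\ldots,n$, are real numbers with $a_1c_1\ne0$ and $y_1\notin\{y_2,\ldots,y_n\}$, then $G(t):=\sum_{i=1}^nc_iW(y_i+a_it)$ is not tame at $0$.
\end{Lem}

\noindent{\bf Proof.}
For all rationals $q_1<q_2<q_3<q_4$ choose a smooth function which equals $1$ on $[q_2,q_3]$ and $0$ outside $[q_1,q_4]$.
Let $(\chi_k)_{k\in\NN}$ list each of these functions infinitely often.
We put $W:=\sum_kW_k$, where
 \[
  W_k(y):=b_k\lambda_k^{-2}\chi_k(y)\cos(\lambda_ky),\qquad b_k:=k\Big(1+\sum_{j<k}\sup|W_j''|\Big).
 \]
The numbers $\lambda_k\geq k$ are chosen recursively, so large that
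 \begin{gather*}
  |W_k|+|W_k'|\leq2^{-k}\gamma,\qquad|W_k|\leq2^{-k}\lambda_j^{-2}\quad\text{for }j<k,\\
  |W_k'(y)-W_k'(y')|\leq2^{-k}\gamma\,\omega(|y-y'|).
 \end{gather*}
The last requirement can be met by (C.3).
Indeed, with $t=|y-y'|$ and a constant $C_k$ independent of $\lambda_k$, its left-hand side is at most
 \[
  C_k\min\{t,1/\lambda_k\}\leq\frac{C_k\,\omega(t)}{\lambda_k\,\omega(1/\lambda_k)} .
 \]
The stated bounds for $W$ follow.

Suppose that $G$ is tame at $0$.
Let $k\to\infty$ along indices for which $\chi_k$ is one fixed function, equal to $1$ near $y_1$ and to $0$ near $y_2,\ldots,y_n$.
Put $\tau:=\pi/(|a_1|\lambda_k)$, and choose $t_0\in[0,\tau]$ with $\lambda_k(y_1+a_1t_0)\in\pi\ZZ$.
By tameness,
 \[
  G(t_0+\tau)-2G(t_0)+G(t_0-\tau)=O(\lambda_k^{-2}).
 \]
For large $k$ the term $W_k$ contributes $\pm4c_1b_k\lambda_k^{-2}$ to the left-hand side.
The terms with $j<k$ contribute $O(\lambda_k^{-2}b_k/k)$ in total, and those with $j>k$ contribute $O(\lambda_k^{-2})$.
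Thus $b_k=O(1+b_k/k)$, which contradicts $b_k\geq k$.
\proofend

\begin{Thm}\label{Thm_unique}
Suppose that Condition (C.3) holds, let $\gamma\in(0,1)$, and let $W$ be given by Lemma \ref{Lem_W}.
Let $K,L\subset\RR^2$ be arbitrary convex bodies.
 \begin{enumerate}
  \item[{\rm(i)}] The density $h(x,y):=1+W(x)\tanh y$ satisfies $|h-1|\leq\gamma$, and its gradient has modulus of continuity $C\omega$ for some $C>0$.
  For this density, $Y_K=Y_L$ almost everywhere implies $K=L$.
  In particular, $F_{K,\mu}=F_{L,\mu}$ implies $K=L$.
  \item[{\rm(ii)}] The function $f_2:=1+W'$ satisfies $|f_2-1|\leq\gamma$ and has modulus of continuity $\omega$.
  If $h(x,y)=f_1(x)f_2(y)$, where $f_1$ is any positive continuous function, then $F_{K,\mu}=F_{L,\mu}$ implies $K=L$.
 \end{enumerate}
\end{Thm}

\noindent{\bf Proof.}
The regularity statements follow from Lemma \ref{Lem_W} and the inequality $\min\{t,1\}\leq\omega(t)/\omega(1)$.
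By \eqref{equivalence}, in both parts $Y_K=Y_L$ almost everywhere.
The function $Y_K$ vanishes outside the projection of $K$ to the first axis, and it is positive and continuous in the interior of this projection.
So $K$ and $L$ have the same projection $[a,b]$, and $Y_K=Y_L$ everywhere on $(a,b)$.
Denote the vertical sections by $[l_K(x),u_K(x)]$ and $[l_L(x),u_L(x)]$.
The four boundary functions $l_K,u_K,l_L,u_L$ are locally Lipschitz on $(a,b)$, and at almost every point all of them are tame.

(i) We have $P+WQ=0$ on $(a,b)$, where
 \[
  P:=(u_K-l_K)-(u_L-l_L),\qquad Q:=\int_{l_K}^{u_K}\tanh y\,\dd y-\int_{l_L}^{u_L}\tanh y\,\dd y .
 \]
If the boundary functions are tame at $x$ and $Q(x)\ne0$, then $W=-P/Q$ is tame at $x$.
This contradicts Lemma \ref{Lem_W} with $n=1$.
Hence $Q=0$ almost everywhere, and by continuity $P=Q=0$ on $(a,b)$.
Two intervals of the same positive length coincide if a strictly increasing function has the same integral over them.
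Thus $K=L$.

(ii) The function $\psi(y):=y+W(y)$ is Lipschitz and strictly increasing, and
 \begin{equation}\label{psi_relation}
  \psi(u_K)-\psi(l_K)-\psi(u_L)+\psi(l_L)=0\qquad\text{on }(a,b).
 \end{equation}
Suppose that $K\ne L$.
By \eqref{psi_relation}, $u_K$ and $u_L$ differ somewhere in $(a,b)$.
We may assume that the open set $\{x\in(a,b):u_K(x)>u_L(x)\}$ is non-empty, and we let $I$ be one of its components.
On $I$ also $l_K>l_L$, so $u_K$ is strictly the largest and $l_L$ is strictly the smallest of the boundary functions.

Let $x\in I$ be a point where all four are tame, with values $y_i$ and derivatives $a_i$.
Replacing them by their tangent lines in \eqref{psi_relation} gives $\sum_i\pm\psi(y_i+a_it)=O(t^2)$.
So $\sum_i\pm W(y_i+a_it)$ is tame at $0$.
By Lemma \ref{Lem_W}, $u_K'(x)=l_L'(x)=0$, and if $l_K(x)\ne u_L(x)$, then also $l_K'(x)=u_L'(x)=0$.
The derivative of $l_K-u_L$ vanishes almost everywhere on the set $\{l_K=u_L\}$ as well.
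Hence $u_K$, $l_L$ and $l_K-u_L$ are constant on $I$.
By \eqref{psi_relation} so is $\psi(l_K)+\psi(u_L)$, and therefore all four functions are constant on $I$.

Since $u_K-u_L$ is a positive constant on the component $I$, we must have $I=(a,b)$.
Then $K$ and $L$ are rectangles, and the top of $K$ lies higher than that of $L$.
So $X_K>0=X_L$ on an interval, which contradicts \eqref{equivalence}.
\proofend

\begin{Ex}
Take $\omega(t)=t\log(\mathrm e/t)$ for $0<t\leq1$, and $\omega(t)=1$ for $t>1$.
The density in part (i) of Theorem \ref{Thm_unique} then has a gradient which is H\"older continuous of every order less than $1$, and one of its X-rays distinguishes all convex bodies.
On the other hand, by Theorem \ref{Thm_nonunique}, for a twice continuously differentiable density every open square contains two convex bodies which are not distinguished by the two coordinate X-rays together.
\end{Ex}

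\section{The exponent of stability}\label{Section_stability}

Let $S:=[0,1]^2$.
For $0<s\leq1$ let $\cH^s$ be the space of functions on $S$ which are H\"older continuous of order $s$.
For $1<s<2$ let it be the space of differentiable functions on $S$ whose gradient is H\"older continuous of order $s-1$.
We use the usual norms.

\begin{Def}
The stability exponent $\theta(h)$ of a density $h$ on $S$ is the supremum of those $\theta>0$ for which there is a constant $C$ such that
 \begin{equation}\label{stability}
  A(K\triangle L)\leq C\,\Delta_h(K,L)^\theta\qquad\text{for all convex bodies }K,L\subset S .
 \end{equation}
If there is no such $\theta$, then $\theta(h):=0$.
\end{Def}

Note that the number $\theta_s$ in \eqref{theta_s} equals $1/(1+s)$ for $s\leq1$ and $1-s/2$ for $s\geq1$.

\subsection{A bound on $\theta(h)$ for all densities}

\begin{Thm}\label{Thm_upper}
If $0<s<2$ and $h\in\cH^s$ is positive, then $\theta(h)\leq\theta_s$.
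\end{Thm}

\noindent{\bf Proof.}
Here the constants may depend on $h$ and $s$, and $t>0$ is small.

Let $s\leq1$.
Consider the parallelograms
 \[
  K:=\{\tfrac14\leq x\leq\tfrac12,\ x\leq y\leq x+t\},\qquad L:=\{\tfrac14\leq x\leq\tfrac12,\ x-t\leq y\leq x\},
 \]
for which $A(K\triangle L)=t/2$.
Their vertical sections are adjacent segments of length $t$, and so are their horizontal sections for $y\in[\frac14+t,\frac12-t]$.
On these lines the X-rays differ by $O(t^{1+s})$.
The remaining heights which meet $K\cup L$ form a set of measure $4t$, and there both X-rays are $O(t)$.
Hence $\Delta_h(K,L)=O(t^{1+s})$, and \eqref{stability} forces $\theta\leq1/(1+s)$.

Let $1<s<2$.
Fix a smooth even probability density $\varphi$ supported in the unit disc, and let $g$ be the convolution of $h$ with $t^{-2}\varphi(\cdot/t)$.
On $[\frac14,\frac34]^2$ we have $g\geq\min h$ and the standard estimates
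 \[
  |g-h|=O(t^s),\qquad\|\grad g\|=O(1),\qquad\Lip(\grad g)=O(t^{s-2}).
 \]
Thus Corollary \ref{Cor_scaled} applies to $g$ with $p=(\frac12,\frac12)$ and $\rho=ct^{1-s/2}$, where $c>0$ is a small constant.
It gives convex bodies $K,L\subset S$ with $\Delta_g(K,L)=0$ and $\rho^2\leq A(K\triangle L)\leq36\rho^2$.
Then
 \[
  \Delta_h(K,L)\leq2\int_{K\triangle L}|h-g|=O(t^s\rho^2)=O(t^2),\qquad A(K\triangle L)\geq c^2t^{2-s},
 \]
and \eqref{stability} forces $\theta\leq1-s/2$.
\proofend

\subsection{The value of $\theta(h)$ for randomly perturbed densities}

Fix $s\in(0,2)$ and a smooth probability density $\phi$ on $\RR$ supported in $[0,1]$.
For a closed dyadic interval $J=[a,a+|J|]\subset[0,1]$ put $\phi_J(x):=\phi((x-a)/|J|)$.
A dyadic rectangle is a product $R=J\times J'$ of two such intervals, and $2^{-n(R)}$ denotes the length of its shorter side.
Let $\xi_R$ be independent random variables, uniformly distributed on $[-1,1]$, and put
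 \[
  Z(x,y):=\sum_{R=J\times J'}\varepsilon_{n(R)}\,\xi_R\,\phi_J(x)\phi_{J'}(y),\qquad\varepsilon_n:=\frac{2^{-sn}}{(n+1)^3}.
 \]
The rectangles with $n(R)=n$ come in $2n+1$ shapes, and rectangles of one shape do not overlap.
The sum over one shape therefore has derivatives of order $i=0,1,2$ of size $O(\varepsilon_n2^{in})$, so its norm in $\cH^s$ is $O((n+1)^{-3})$.
Consequently the series converges in $\cH^s$, and the norm of $Z$ has a deterministic bound.
In this subsection we assume that
 \[
  \mathbf{(C.4)}\qquad\qquad h=h_0+\gamma Z,
 \]
where $h_0\in\cH^s$ is positive and non-random, and the constant $\gamma>0$ is so small that $h_-\leq h\leq h_+$ for some deterministic $h_-,h_+>0$.

First we show that $h$ separates trapezoids.
A trapezoid over an interval $J$ is a set $\{x\in J,\ l(x)\leq y\leq u(x)\}$, where $l$ and $u$ are affine and $0\leq l\leq u\leq1$ on $J$.

\begin{Lem}\label{Lem_trapezoid}
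Suppose that Condition (C.4) holds, and let $\sigma>s$.
Almost surely there is an $n_0\in\NN$ such that
 \[
  \int_J|Y_T-Y_{T'}|\geq|J|^\sigma A(R)
 \]
for every dyadic rectangle $R=J\times J'$ with $|J|\leq\min\{|J'|,2^{-n_0}\}$ and all trapezoids $T,T'$ over $J$ with $R\subset T\setminus T'$.
The same holds with the coordinates interchanged.
\end{Lem}

\noindent{\bf Proof.}
Fix $N=2^j$ with $N(\sigma-s)>8\sigma+10$.
The constants below do not depend on $n$, $R$, $T$ or $T'$.

Let $R,T,T'$ be fixed, with $|J|=t=2^{-n}\leq|J'|$ and $R\subset T\setminus T'$.
Split $J$ into $N$ equal intervals $J_i$, and put $R_i:=J_i\times J'$.
Then $n(R_i)=n+j$ and
 \[
  \int_{J_i}(Y_T-Y_{T'})=\frac{\gamma\varepsilon_{n+j}A(R)}{N}\,\xi_{R_i}+V_i,\qquad i=1,\ldots,N,
 \]
where $V_1,\ldots,V_N$ depend only on the variables other than $\xi_{R_1},\ldots,\xi_{R_N}$.
Conditioning on those other variables, we get
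 \begin{equation}\label{small_ball}
  \PP\left(\int_J|Y_T-Y_{T'}|\leq2t^\sigma A(R)\right)\leq\left(\frac{2Nt^\sigma}{\gamma\varepsilon_{n+j}}\right)^N
  \leq C(n+1)^{3N}t^{N(\sigma-s)} .
 \end{equation}

A pair of trapezoids over $J$ is described by the heights of its eight vertices, that is, by a point of $[0,1]^8$.
Changing each height by at most $\zeta:=t^{\sigma+1}/(4h_+)$ changes $\int_J|Y_T-Y_{T'}|$ by at most $4h_+\zeta t=t^{\sigma+2}\leq t^\sigma A(R)$.
Divide $[0,1]^8$ into $O(t^{-8(\sigma+1)})$ cubes of side at most $\zeta$.
From each cube select one pair with $R\subset T\setminus T'$, if there is any.
If the event in \eqref{small_ball} occurs for no selected pair, then the asserted inequality holds for $R$ and all pairs.

There are at most $2t^{-2}$ rectangles with $|J|=t\leq|J'|$.
So the probability that this event occurs for one of these rectangles and one of its selected pairs is
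 \[
  O\big((n+1)^{3N}\,2^{-n(N(\sigma-s)-8\sigma-10)}\big).
 \]
This is summable in $n$, and the Borel--Cantelli lemma applies.
The last assertion follows since the definition of $Z$ is symmetric in the coordinates.
\proofend

Trapezoids approximate a convex body well only where its boundary is not too steep.
The next lemma, which is deterministic, shows that a fixed share of $K\triangle L$ lies over such a place in one of the two directions.
We denote by $m(x)$ and $\widetilde m(y)$ the lengths of the vertical and horizontal sections of $K\triangle L$, and we keep the notation $l_K,u_K,l_L,u_L$ for the boundary functions.

\begin{Lem}\label{Lem_slopes}
Let $h$ be a density on $S$ with $0<h_-\leq h\leq h_+$, and let $k\in\NN$.
There is a $c\in(0,1)$, depending only on $k$, $h_-$ and $h_+$, with the following property.
Let $K,L\subset S$ be convex bodies with $d:=A(K\triangle L)>0$ and $\Delta_h(K,L)\leq cd$.
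Then, possibly after interchanging the coordinates, there is an interval $I$ on which $l_K,u_K,l_L,u_L$ are defined and Lipschitz with constant $M:=c^{-1}d^{-1/k}$, and for which $\int_Im\geq cd$.
\end{Lem}

\noindent{\bf Proof.}
Put
 \[
  \beta:=\frac{h_-}{4h_+},\qquad q:=\frac{\beta}{128},\qquad c:=\frac{q^{k+2}\min\{1,h_-\}}{8},\qquad\lambda:=q\left(\frac d4\right)^{1/k},
 \]
and
 \[
  \Lambda(t):=A\big(\{(x,y)\in K\triangle L:\ \min\{m(x),\widetilde m(y)\}\leq t\}\big),\qquad t>0 .
 \]
We have $\Lambda(1)=d$ and $\Lambda(t)\leq2t$, so $\Lambda(\lambda^k)<q^kd$.
Let $j\in\{1,\ldots,k\}$ be the least index with $\Lambda(\lambda^j)<q^jd$, and fix $t:=\lambda^{j-1}$.
Then
 \begin{equation}\label{scale}
  \Lambda(t)\geq q^kd,\qquad\Lambda(\lambda t)\leq q\Lambda(t).
 \end{equation}
Interchanging the coordinates if necessary, we may assume that $\int_{\{m\leq t\}}m\geq\Lambda(t)/2$.

Call $x$ balanced if $m(x)>0$ and the vertical sections of $K\setminus L$ and $L\setminus K$ at $x$ both have length at least $\beta m(x)$.
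If $x$ is not balanced, then
 \[
  |Y_K(x)-Y_L(x)|\geq\big(h_-(1-\beta)-h_+\beta\big)m(x)\geq\tfrac12h_-m(x).
 \]
So the set $E$ of balanced points with $m(x)\leq t$ satisfies
 \begin{equation}\label{E_large}
  \int_Em\geq\frac{\Lambda(t)}2-\frac{2cd}{h_-}\geq\frac{\Lambda(t)}4 .
 \end{equation}
At $x\in E$ neither of the sections of $K$ and $L$ contains the other, and in particular both are non-empty.
Their two differences are intervals with lengths between $\beta m(x)$ and $t$.
Each of the four boundary values at $x$ is an endpoint of one of these two intervals.

Let $I_0$ be the interior of the intersection of the projections of $K$ and $L$ to the first axis.
It contains $E$ up to two points.
Let $I$ be the subset of $I_0$ where the right derivatives of all four boundary functions lie in $[-M,M]$.
These derivatives are monotone, so $I$ is an interval and $I_0\setminus I$ is covered by at most eight intervals $I'$ of the following kind: for one boundary function $g$, the right derivative is greater than $M$ throughout $I'$, or less than $-M$ throughout $I'$.
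For such $I'$ and $g$ consider
 \[
  G:=\{(x,y)\in K\triangle L:\ x\in E\cap I',\ |y-g(x)|\leq t\}.
 \]
By the previous paragraph, $A(G)\geq\beta\int_{E\cap I'}m$.
On the other hand, the part of $G$ where $\widetilde m(y)\leq\lambda t$ has area at most $\Lambda(\lambda t)$.
The set $\{\widetilde m>\lambda t\}$ has measure at most $d/(\lambda t)$, and each horizontal section of $G$ has length at most $2t/M$.
By \eqref{scale} and the choice of the constants,
 \[
  A(G)\leq\Lambda(\lambda t)+\frac{2d}{\lambda M}\leq q\Lambda(t)+q^{k+1}d\leq2q\Lambda(t).
 \]
Summing over the intervals $I'$ gives $\int_{E\setminus I}m\leq16q\Lambda(t)/\beta=\Lambda(t)/8$.
Together with \eqref{E_large} and \eqref{scale}, this yields $\int_Im\geq\Lambda(t)/8\geq cd$.
\proofend

\begin{Thm}\label{Thm_lower}
Let $0<s<2$, and suppose that Condition (C.4) holds.
Then, almost surely, for every $\theta\in(0,\theta_s)$ there is a constant $C$ such that \eqref{stability} holds.
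Consequently, $\theta(h)=\theta_s$ almost surely.
\end{Thm}

\noindent{\bf Proof.}
Fix an outcome for which Lemma \ref{Lem_trapezoid} holds in both directions for all rational $\sigma\in(s,2)$.
Fix such a $\sigma$, an $n_0$ which serves both directions, and $k\in\NN$.
Let $c$ be given by Lemma \ref{Lem_slopes}, and put $\nu:=\min\{1,2-\sigma\}$.
We show that there is a $c'>0$ such that
 \begin{equation}\label{goal}
  \Delta_h(K,L)\geq c'd^{\,1+\sigma(1+1/k)/\nu},\qquad d:=A(K\triangle L),
 \end{equation}
for all convex bodies $K,L\subset S$.
As $\sigma\downarrow s$ and $k\to\infty$, the exponent tends to $\max\{1+s,\,2/(2-s)\}=1/\theta_s$.
Since $d\leq1$, the theorem follows from \eqref{goal} and Theorem \ref{Thm_upper}.

We may assume that $d>0$ and $\Delta_h(K,L)\leq cd$.
Let $I$ and $M\geq1$ be as in Lemma \ref{Lem_slopes}, and put $c_1:=c/(1024\max\{1,h_+\})$.
Let $t$ be the largest number $2^{-n}$ with $n\geq n_0$ and $Mt^\nu\leq c_1d$.
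Then
 \begin{equation}\label{choice_t}
  t\leq Mt\leq c_1d,\qquad Mt^2\leq c_1d\,t^\sigma,\qquad t\geq c_2\,d^{(1+1/k)/\nu},
 \end{equation}
where $c_2>0$ does not depend on $K$ and $L$.

The dyadic intervals $J\subset I$ of length $t$ cover $I$ up to a set of measure at most $2t$.
Let $m_J$ be the mean of $m$ over $J$, and call $J$ good if $m_J\geq cd/2$.
Since $m\leq1$,
 \begin{equation}\label{good}
  \sum_{J\text{ good}}t\,m_J\geq cd-2t-\frac{cd}2\geq\frac{cd}4 .
 \end{equation}
Replacing the boundary functions on $J$ by their chords turns $K$ and $L$ into trapezoids $K_J$ and $L_J$ over $J$.
A convex or concave function differs from its chord by at most $t$ times the variation of its derivative inside $J$.
For each boundary function these variations add up to at most $2M$.
Hence
 \begin{equation}\label{chords}
  \sum_J\int_J\big(|Y_K-Y_{K_J}|+|Y_L-Y_{L_J}|\big)\leq8h_+Mt^2 .
 \end{equation}

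Let $J$ be good, and choose $x_0\in J$ with $m(x_0)\geq m_J$.
There is an open interval of length at least $m_J/2$ which lies in the section at $x_0$ of one body and misses that of the other.
Shorten it by $Mt$ at both ends, and call the resulting open interval $U$.
Throughout $J$, each chord is within $Mt$ of the value of its boundary function at $x_0$.
So $J\times U$ is contained in $K_J\setminus L_J$ or in $L_J\setminus K_J$.
By \eqref{choice_t}, $t\leq Mt\leq m_J/16$.
Thus $U$ is longer than $m_J/4$, and it contains a dyadic interval $J'$ with $|J'|\geq m_J/16\geq t$.
Lemma \ref{Lem_trapezoid}, applied to $R=J\times J'$, gives
 \[
  \int_J|Y_{K_J}-Y_{L_J}|\geq\frac{t^{\sigma+1}m_J}{16}.
 \]
Summing over the good intervals and using \eqref{choice_t}, \eqref{good} and \eqref{chords}, we obtain
 \[
  \Delta_h(K,L)\geq\frac{cd\,t^\sigma}{64}-8h_+Mt^2\geq\frac{cd\,t^\sigma}{128}.
 \]
Now \eqref{goal} follows from the last inequality in \eqref{choice_t}.
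\proofend

Finally we deduce a converse of the continuity theorem \cite[Theorem 2.4]{BarNagNosVin} for these densities, in terms of the values of the conic functions.

\begin{Cor}\label{Cor_sup}
Let $0<s<2$, $s':=\min\{s,1\}$, and suppose that Condition (C.4) holds.
Almost surely, for every $\theta\in(0,\theta_s)$ there is a constant $C$ such that
 \[
  A(K\triangle L)\leq C\Big(\sup_{[-1,2]^2}|F_{K,\mu}-F_{L,\mu}|\Big)^{\theta s'/(2+s')}
 \]
for all convex bodies $K,L\subset S$.
\end{Cor}

\noindent{\bf Proof.}
Denote the supremum by $\eta$; it is bounded uniformly in $K$ and $L$.
Put $V:=Y_K-Y_L$ and $G(x):=F_{K,\mu}(x,0)-F_{L,\mu}(x,0)$, so that $G''=2V$.
A convex body in $S$ and its horizontal translate by $t$ differ in area at most $2|t|$, and $h$ is H\"older continuous of order $s'$.
Hence $\int|V(\cdot+t)-V|=O(|t|^{s'})$ for $|t|\leq1$.
For $0<t\leq1/2$ let $\varphi_t:=t^{-1}\phi(\cdot/t)$.
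The function $V*\varphi_t=\frac12G*\varphi_t''$ is supported in $[0,3/2]$, where it is $O(\eta t^{-2})$.
Thus $\int|V|=O(t^{s'}+\eta t^{-2})$, and the same holds for $X_K-X_L$.
Optimizing in $t$ gives $\Delta_h(K,L)=O(\eta^{s'/(2+s')})$, and Theorem \ref{Thm_lower} applies.
\proofend

\begin{Rem}
We do not claim that the exponent in Corollary \ref{Cor_sup} is optimal, nor that \eqref{stability} can hold with $\theta=\theta_s$ itself.
Theorem \ref{Thm_nonunique} concerns the two directions seen by the conic function.
We do not know whether three weighted X-rays can determine all convex bodies for some smooth density.
\proofend
\end{Rem}

\end{document}
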